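# Optimal Precision for Smooth Functions in Layered Networks with Unreliable Synapses

Claude

*Autonomous unpublished manuscript*

**Maass and Natschläger (2000) argued that three layers of spiking neurons with unreliable synapses can approximate any continuous function in space-rate coding. For pools of $N$ neurons, their analysis leaves a sampling error of order $N^{-1/2}$ and a systematic error that need not vanish. We determine the best possible order of the error for smooth functions in their synchronous model, supplied with a constantly firing background pool. For every sufficiently smooth function with values strictly between 0 and 1, three layers with $M\le N$ hidden neurons achieve root-mean-square error $O(M^{-1/2}N^{-1/4}+M^{-1})$ on every input firing pattern. This is $O(N^{-3/4})$ for $M=N$. The synaptic noise may have any common distribution of finite variance. If the function is not constant and failure probabilities are bounded away from zero, then no layered network with $M$ neurons in its first hidden layer achieves a smaller order, whatever its depth. The construction does not spread activity uniformly over the output pool, and we show that three-layer networks with failing synapses that do so cannot improve on $N^{-1/2}$.**

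## 1 Introduction

This article asks how precisely a network of spiking neurons can compute when its synapses fail at random and each neuron has time for only one spike. The restriction on time is motivated by the speed of visual processing (Thorpe, Fize, & Marlot, 1996). It suggests a space-rate code, in which an analog value is the fraction of neurons in a pool that fire during one short interval.

Maass and Natschläger (2000) observed that synaptic failures give a pool a graded response in this code. By the Berry-Esseen theorem, the firing probability of a neuron lies within $O(N^{-1/2})$ of a gaussian distribution function. They treated pools as sigmoidal gates and appealed to the universal approximation theorem, concluding that three layers approximate all continuous functions. They gave no error bound for the resulting network. They also identified an obstacle, which they called systematic noise: the gain of each gate depends on its input, even as $N\to\infty$. Their method for removing this noise requires all weights to have the same sign.

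We prove a quantitative form of their approximation theorem, with the same number of layers, together with a matching lower bound. Table 1 summarizes the results. The upper bounds include all sources of error.

**Table 1: Error for a Function $f$ of $n$ Variables with Input and Output Pools of Size $N$.**

| Function | Hidden neurons | Three layers achieve | Lower bound at any depth |
|---|---|---|---|
| Continuous, $0\le f\le1$ | $N$ | $o(1)$ | |
| $C^s$, $s<(9n+12)/8$ | $N$ | $O(N^{-2s/(3n+4)})$ | |
| $C^s$, $s\ge(9n+12)/8$ | $N$ | $O(N^{-3/4})$ | Same order |
| $C^s$, $s>(3n+4)/2$ | $M\le N$ | $O(M^{-1/2}N^{-1/4}+M^{-1})$ | Same order |

Note: The last three rows assume $0<f<1$. Lower bounds concern nonconstant $f$ and layered networks, and count the first hidden layer. The assumptions on synapses are in section 2.1.

Our basic component is a pool with staggered effective thresholds. This idea is old (Wilson & Cowan, 1972; see also Barber & Ristig, 2010). Its statistical counterpart is nonadaptive mean estimation from one-bit measurements (Kipnis & Duchi, 2022; Lau & Scarlett, 2026). There, $M$ threshold comparisons with independent noise of size $\sigma$ lead to the error scale $(\sigma/M)^{1/2}$. Putting $\sigma=N^{-1/2}$ suggests our first error term, and we claim no novelty for this calculation.

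Two problems remain after it. First, a nonlinear function of several variables must be computed and reencoded within two synaptic stages, although each input pool is either excitatory or inhibitory. Fourier constructions for artificial networks (Barron, 1993), on which we draw, use noiseless weights of both signs. Second, the statistical lower bounds do not apply. A neuron responds to the whole firing pattern, so different neurons need not be independent given the encoded value.

Comparisons of noisy counts with thresholds also occur in noisy broadcast protocols (Kushilevitz & Mansour, 2005; Goyal, Kindler, & Saks, 2008; Grossman, Haeupler, & Mohanty, 2018). Such protocols can recover a count exactly, because later rounds still have access to noisy copies of the input. Precision beyond $N^{-1/2}$ is also known for recurrent networks that coordinate their spikes over time (Boerlin, Machens, & Denève, 2013). Neither resource is available in our model.

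In section 2 we construct the network. In section 3 we prove that its precision is optimal. In section 4 we examine the cost of spreading activity uniformly over a pool.

## 2 Precise Analog Computation in a Space-Rate Code

**2.1 The Model and the Measure of Error.** We use the idealized model in section 2.2 of Maass and Natschläger (2000). Write $z_u=1$ if neuron $u$ fires and $z_u=0$ otherwise. A neuron $v$ fires if and only if

$$h_v=\sum_u w_{vu}\zeta_{vu}z_u\ \ge\ \theta, \tag{2.1}$$

where $\theta>0$ is common to all neurons. The weights $w_{vu}$ are nonnegative if $u$ is excitatory and nonpositive if $u$ is inhibitory. The random variables $\zeta_{vu}\ge0$ are independent and have mean 1. They describe both failures ($\zeta_{vu}=0$) and the variable amplitude of a successful transmission. Our upper bounds use the first of the following assumptions, and our lower bounds use the second.

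**(S1)** The $\zeta_{vu}$ have a common distribution with finite variance $\nu^2$.

**(S2)** There is an $r\in(0,1)$ with $P\{\zeta_{vu}>0\}\le r$ for all synapses.

There are $n$ input pools $U_1,\dots,U_n$ of $N$ neurons each. Each pool is either excitatory or inhibitory, and these types are prescribed. An *input pattern* is the set of input neurons that fire. It encodes the vector $x$ whose entry $x_i$ is the firing fraction of $U_i$.

We also allow a background pool $U_0$ of $N$ excitatory neurons that always fire. It plays the role of the bias of a perceptron. Some such input is necessary, since otherwise no neuron fires at $x=0$.

A feedforward network is *layered* if only its first hidden layer receives synapses from $U_1,\dots,U_n$, and this layer receives synapses only from $U_0,\dots,U_n$. The output $y$ is the firing fraction of a later pool $V$ of $N$ neurons. In a *three-layer network* there is one hidden layer, and $V$ receives synapses from this layer and from $U_0$. Without a hidden layer, the expected output would be monotone in each input pool, so universal approximation would be impossible.

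We write $\|X\|_2=(EX^2)^{1/2}$ and define

$$\operatorname{err}(f)=\max_{\text{input patterns}}\|y-f(x)\|_2 .$$

We also define $\operatorname{err}_{\rm av}(f)$ as the maximum of $\|y-f(x)\|_2$ over $x\in\{0,1/N,\dots,1\}^n$ when the pattern is drawn uniformly from those that encode $x$. Then $\operatorname{err}_{\rm av}\le\operatorname{err}$. We bound the larger quantity from above and the smaller one from below.

For $s=k+\alpha$ with $k\ge0$ an integer and $0<\alpha\le1$, the class $C^s$ consists of functions on $\mathbb R^n$ whose derivatives up to order $k$ are bounded and whose derivatives of order $k$ are $\alpha$-Hölder. We use the same name for their restrictions to $[0,1]^n$. Vector-valued functions can be treated one coordinate at a time.

**2.2 Graded Response of a Ladder of Neurons.** A *signal* on a set of presynaptic neurons is an expression $a=c_0+\sum_u c_uz_u$, where $c_u\ge0$ for excitatory $u$ and $c_u\le0$ for inhibitory $u$. The constant $c_0$ is arbitrary.

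Assume (S1), and put $b=3+|c_0|$. A neuron *reads $a$ at level* $t\in[-2,2]$ if it has weight $\theta c_u/(b+t)$ from each $u$ and weight $\theta(b+c_0)/(N(b+t))$ from each neuron of $U_0$. By equation 2.1, it fires exactly when

$$H:=\sum_u c_uz_u\zeta_{vu}+\frac{b+c_0}{N}\sum_{u\in U_0}\zeta_{vu}-b\ \ge\ t. \tag{2.2}$$

Given the presynaptic state $z$, the variable $H$ has mean $a$ and variance at most

$$\sigma_a^2:=\nu^2\Big(\sum_uc_u^2+\frac{(3+2|c_0|)^2}{N}\Big).$$

Its distribution may depend on $z$ in a complicated way, but it does not depend on $t$. This makes the systematic noise cancel to first order when we sum over levels.

Let $\psi$ be a strictly increasing, twice continuously differentiable function on a closed interval $J\subseteq[-2,2]$, vanishing at the left endpoint. The *ladder* for $a$ and $\psi$ with step $d>0$ has $\lfloor\max\psi/d\rfloor$ neurons, which read $a$ at the levels $\psi^{-1}(d),\psi^{-1}(2d),\dots$. Its *response* $Y$ is $d$ times the number of these neurons that fire.

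**Lemma 1.** *Suppose that $\psi'\le\Lambda$, $|\psi''|\le\Lambda'$, and $[a^*-\rho,a^*+\rho]\subseteq J$ for some number $a^*$ and some $\rho>0$. Then*

$$|E[Y\mid z]-\psi(a^*)|\le d+\Lambda|a-a^*|+(\Lambda/\rho+\Lambda')\sigma_a^2,\qquad \operatorname{Var}[Y\mid z]\le d^2+d\Lambda\sigma_a .$$

*Consequently, for a random presynaptic state,*

$$\|Y-\psi(a^*)\|_2\le 2d+\Lambda\|a-a^*\|_2+(\Lambda/\rho+\Lambda')\sigma_a^2+(d\Lambda\sigma_a)^{1/2}. \tag{2.3}$$

*Proof.* Fix $z$. Extend $\psi$ continuously by constants outside $J$, and write $H=a+\eta$. The number of levels that are at most $H$ is $\lfloor\psi(H)/d\rfloor$. All neurons use copies of the same variable $H$, so $EY$ lies within $d$ of $E\psi(a+\eta)$. This in turn lies within $\Lambda|a-a^*|$ of $E\psi(a^*+\eta)$.

The quantity $|\psi(a^*+\eta)-\psi(a^*)-\psi'(a^*)\eta|$ is at most $\Lambda'\eta^2$ if $|\eta|\le\rho$. Otherwise it is at most $\Lambda|\eta|\le\Lambda\eta^2/\rho$. Since $E\eta=0$, the first bound follows.

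The neurons fire independently. A neuron of level $t$ has variance at most $P\{1_{H\ge t}\ne1_{a\ge t}\}$. Summing over levels gives

$$\operatorname{Var}Y\le d^2\,E\big|\lfloor\psi(H)/d\rfloor-\lfloor\psi(a)/d\rfloor\big|\le d^2+d\Lambda E|\eta|.$$

This proves the second bound. Equation 2.3 follows by the triangle inequality. ∎

**2.3 What the Hidden Layer Can Supply.** For the rest of section 2, replace the coordinate $x_i$ by $1-x_i$ whenever $U_i$ is inhibitory. This preserves the smoothness of $f$. In the new coordinates, $\mathbf e\cdot x$ is a signal on the input neurons whenever $\mathbf e$ has nonnegative entries.

A *positive ridge sum* with parameters $(D,m,A)$, where $m\ge1$, is a function

$$q(x)=\sum_{k=1}^D\alpha_k\phi_k(\mathbf e_k\cdot x),\qquad \sum_k\alpha_k^2\le A^2 .$$

Here each $\mathbf e_k$ has nonnegative entries with sum at most 1. Each $\phi_k$ is smooth and satisfies $|\phi_k|\le1$, $|\phi_k'|\le m$, and $|\phi_k''|\le m^2$ on $[-2,2]$.

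**Lemma 2.** *For every such $q$ and every $L>0$, there are at most $20DL$ hidden neurons and a signal $a$ on them such that, for every input pattern,*

$$\|a-q(x)\|_2\le C\Big(\frac{m\sqrt D}{L}+\frac{m^2\sqrt D}{N}+\frac{m}{L^{1/2}N^{1/4}}\Big),\qquad \sigma_a^2\le C\Big(\frac{m^2}{L}+\frac DN\Big).$$

*The constant $C$ depends only on $A$ and $\nu$.*

*Proof.* The signal $\mathbf e_k\cdot x$ takes values in $[0,1]$ and has $\sigma^2\le26\nu^2/N$. Read it with two ladders on $[-2,2]$, both with step $d=m/L$, for the functions

$$\phi_k(t)-\phi_k(-2)+2m(t+2)\qquad\text{and}\qquad 2m(t+2).$$

Their derivatives lie in $[m,3m]$, and together the ladders have at most $12L+8L$ neurons. Call their responses $Y_k$ and $Y_k'$, and put

$$a=\sum_k\alpha_k\big(Y_k-Y_k'+\phi_k(-2)\big).$$

Make each ladder excitatory or inhibitory according to the sign of its coefficient. Then $a$ is a signal with $|c_0|\le A\sqrt D$ and $\sum c_u^2\le20A^2m^2/L$. This bounds $\sigma_a^2$.

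By lemma 1 with $\rho=1$, each response has bias at most $C(m/L+m^2/N)$ and variance at most $C(m^2/L^2+m^2/(L\sqrt N))$. Sum the biases using $\sum|\alpha_k|\le A\sqrt D$. Sum the variances using the independence of the ladders for a fixed input pattern. This gives the first bound. ∎

**2.4 Three-Layer Computations.** The Fourier expansion of $f$ contains frequency vectors with entries of both signs, which lemma 2 does not cover. We use the classical method of amplitude modulation with square-law detection. A carrier wave shifts all frequencies into the positive orthant, and the output pool removes the carrier.

On $[-2,2]$, let

$$\psi_+(t)=t^2+5t+6,\qquad \psi_-(t)=-t^2+5t+14 .$$

Both functions increase strictly from 0 to 20.

**Lemma 3.** *Let $F$ be a real trigonometric polynomial of degree at most $k\ge1$ in each variable, with $|F|\le\varepsilon$ on $\mathbb R^n$ for some $\varepsilon>0$. Then $F+40\varepsilon$ is a sum of eight terms of the form $(\varepsilon/2)\psi_\pm(q(x))$. In each term, $|q|\le1$ and $q$ is a positive ridge sum with parameters $((2k+1)^n,2nk,1)$.*

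*Proof.* Consider

$$Z_\pm(x)=\tfrac12\big(1\pm F(x)/\varepsilon\big)\,e^{ik(x_1+\dots+x_n)} .$$

These functions have modulus at most 1, and their frequencies $\omega$ lie in $\{0,\dots,2k\}^n$. By Parseval's identity, the squared moduli of the coefficients of each have sum at most 1. Hence their real and imaginary parts, and the negatives of these, are positive ridge sums with the stated parameters: take $\mathbf e=\omega/(2nk)$ and $\phi(t)=\cos(2nkt+\text{phase})$.

We have $|Z_+|^2-|Z_-|^2=F/\varepsilon$, and

$$\psi_+(q)+\psi_+(-q)=2q^2+12,\qquad \psi_-(q)+\psi_-(-q)=-2q^2+28 .$$

Apply the first identity to the real and imaginary parts of $Z_+$, and the second to those of $Z_-$. The eight terms add up to $2F/\varepsilon+80$. ∎

**Theorem 1.** *Assume (S1), and put $\beta=3n/2+2$. Let $f:[0,1]^n\to(0,1)$ belong to $C^s$, where $s>0$ and $s\ne\beta$. For all $1\le M\le N$ there is a three-layer network with at most $M$ hidden neurons such that*

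$$\operatorname{err}(f)\le C\big(M^{-1/2}N^{-1/4}+M^{-\min(1,s/\beta)}\big),$$

*where $C$ depends only on $f$, $s$, and $\nu$. For every continuous $f:[0,1]^n\to[0,1]$ there are such networks with $\operatorname{err}(f)\to0$ as $M\to\infty$.*

*Proof.* The last statement follows from the first, since smooth functions with values in $(0,1)$ approximate every such $f$ uniformly. For the first statement, write $\tau=M^{-1/2}N^{-1/4}$, so that $\tau\ge N^{-3/4}$.

*Step 1: Decomposition of $f$.* Choose $\rho>0$ with $4\rho\le f\le1-4\rho$, and put $\rho'=\rho/320$. By the Stone-Weierstrass theorem, there is a finite linear combination $P$ of functions $e^{\mathbf k\cdot x}$, with $\mathbf k\in\{0,1,2,\dots\}^n$, such that $|f-P|<\rho'$ on the cube. It is a positive ridge sum whose parameters depend only on $f$: take $m$ large and $\phi(t)=e^{m(t-2)}$.

Multiply $f-P$ by a smooth cutoff supported in a small neighborhood of the cube, and extend periodically. This gives a $2\pi$-periodic function $R\in C^s$ with $|R|\le\rho'$ that equals $f-P$ on the cube. Jackson's theorem (Timan, 1963, chap. 5) provides a constant $K>0$ and real trigonometric polynomials $T_j$, of degree at most $2^j$ in each variable, with $|R-T_j|\le K2^{-js}$ everywhere.

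Fix $j_0\ge0$ with $\sum_{j\ge j_0}K2^{-js}\le\rho'$. Define

$$F_{j_0}=T_{j_0},\quad\varepsilon_{j_0}=2\rho';\qquad F_j=T_j-T_{j-1},\quad\varepsilon_j=2K2^{-(j-1)s}\quad(j>j_0).$$

Then $|F_j|\le\varepsilon_j\le C2^{-js}$ and $80\sum_j\varepsilon_j\le\rho$.

Let $j_1$ be the largest integer with $2^{j_1\beta}\le M$. If $j_1<j_0$, then $M$ is bounded and the theorem holds trivially for large $C$. Otherwise let sums over $j$ run from $j_0$ to $j_1$, and put $P^*=P-40\sum_j\varepsilon_j$. On the cube we have $3\rho\le P^*\le1-3\rho$ and

$$\Big|f-P^*-\sum_j(F_j+40\varepsilon_j)\Big|=|R-T_{j_1}|\le CM^{-s/\beta}. \tag{2.4}$$

We build $V$ from ladders with step $d=1/N$. Thus $y$ is the sum of their responses.

*Step 2: The term $P^*$.* Apply lemma 2 to $P$ with $L=M/(40D)$, and adjust the constant in the signal. Using at most $M/2$ hidden neurons, we get a signal $a$ with $\|a-P^*(x)\|_2\le C(1/M+\tau)$ and $\sigma_a^2\le C/M$.

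Read this signal with the ladder for $\psi(t)=t$ on $[0,1-\rho]$, which has at most $(1-\rho)N$ neurons. Since $N^{-1/2}M^{-1/4}\le\tau$, equation 2.3 bounds its error by $C(1/M+\tau)$.

*Step 3: The terms $F_j+40\varepsilon_j$.* Put $k=2^j$ and $\lambda_j=k^\beta/M$. Apply lemma 3 to $F_j$. Then apply lemma 2 separately to each of the eight functions $q$, with $L=cMk^{-n-1/2}$. This uses at most $160\cdot3^ncM2^{-j/2}$ hidden neurons. For small $c=c(n)$, the total over $j$ is at most $M/2$.

Each of $3n/2+3/2$, $n/2+2$, and $n+5/2$ is at most $\beta$. Since $M\le N$, the resulting signals therefore satisfy

$$\|a-q(x)\|_2\le C(\lambda_j+\lambda_j^{1/2}N^{-1/4}),\qquad\sigma_a^2\le C\lambda_j .$$

Read each signal with the ladder for its function $(\varepsilon_j/2)\psi_\pm$. These ladders use at most $80N\sum_j\varepsilon_j\le\rho N$ output neurons. Thus all ladders fit into $V$. Any remaining output neurons receive no input.

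Put $\mu_j=2^{j(\beta/2-s)}$. By equation 2.3, each of the eight ladders for index $j$ has error at most

$$C\Big(\frac1N+\varepsilon_j\lambda_j+\frac{\varepsilon_j\lambda_j^{1/2}}{N^{1/4}}+\Big(\frac{\varepsilon_j\lambda_j^{1/2}}{N}\Big)^{1/2}\Big)\le C\Big(\frac1N+\frac{2^{j(\beta-s)}}M+\tau\mu_j+\tau\mu_j^{1/2}\Big). \tag{2.5}$$

For the last term we used $N^{-3/4}\le\tau$.

*Step 4: Summation.* There are at most $j_1+1\le CN^{1/4}$ indices $j$. Hence the first terms on the right of equation 2.5 add up to at most $C\tau$. The second terms add up to at most $CM^{-\min(1,s/\beta)}$, because $s\ne\beta$.

If $s>\beta/2$, the remaining terms form convergent geometric series with sum at most $C\tau$. If $s\le\beta/2$, then $1\le\mu_j\le M^{1/2-s/\beta}$, so their sum is at most $2(j_1+1)N^{-1/4}M^{-s/\beta}\le CM^{-s/\beta}$. Together with step 2 and equation 2.4, this proves the theorem. ∎

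## 3 Limits on Precision in Layered Networks

We now show that neither a different choice of weights nor additional layers can improve the order obtained for smooth functions.

**Theorem 2.** *Assume (S2), and let $f:[0,1]^n\to[0,1]$ be continuously differentiable and not constant. There are positive constants $c,C,N_0$, depending only on $f$ and $r$, with the following property. For $N\ge N_0$, every layered network with $M\ge1$ neurons in its first hidden layer satisfies*

$$\operatorname{err}_{\rm av}(f)\ge c\,e^{-CM/N}\big(M^{-1/2}N^{-1/4}+M^{-1}\big).$$

*The number and sizes of the later layers are arbitrary.*

The proof combines a likelihood-ratio bound of the kind used by Chapman and Robbins (1951) with an integration by parts in the manner of Van Trees (1968). The difficulty is that a network may observe some input neurons very accurately, and which ones it observes may depend on the pattern. We discard those neurons by means of a cutoff and show that the cutoff changes slowly enough.

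**3.1 Sensitivity of a Single Neuron.** Fix the patterns in all input pools but one, which we call $U$. Let $S\subseteq U$ be its firing set. For a function $G$ of $S$, write

$$\nabla_uG(S)=G(S\cup u)-G(S\setminus u).$$

Let $E_t$ denote expectation when each $u$ belongs to $S$ independently with probability $t$.

For a neuron $v$ of the first hidden layer, let $p_v(S)=P\{z_v=1\mid S\}$. If $U$ is inhibitory, we first replace $z_v$ by $1-z_v$. In either case $p_v$ is nondecreasing in $S$. Define

$$\Gamma_v=p_v(1-p_v),\qquad\delta_{uv}(S)=\frac{\nabla_up_v(S)}{\sqrt{\Gamma_v(S)}}\ge0\quad(u\in S),$$

with $\delta_{uv}(S)=0$ if $\Gamma_v(S)=0$.

**Lemma 4.** *Assume (S2), and put $\kappa=r/(1-r)$. If $\Gamma_v(S)=0$, then $\nabla_up_v(S)=0$ for all $u\in S$. Moreover, with $C$ depending only on $r$:*

*(a) $\sum_{u\in S}\delta_{uv}(S)^2\le\kappa$ for every $S$.*

*(b) $\sum_{u,u'\in S,\,u\ne u'}|\delta_{uv}(S)^2-\delta_{uv}(S\setminus u')^2|\le C\sqrt N$ for every $S$.*

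*(c) $\int_0^1E_t\big(\sum_{u\in S}\delta_{uv}(S)\big)^2\,dt\le C\sqrt N$.*

The proof is in the appendix. Part a alone would give the bound $\kappa N$ in part c. The gain of a factor $\sqrt N$ reflects the fact that a monotone neuron cannot be highly sensitive over its whole input range.

**3.2 Proof of the Lower Bound.** Write $\epsilon=\operatorname{err}_{\rm av}(f)$. Some partial derivative of $f$, say the first, has constant sign and absolute value at least $\gamma>0$ on a closed box with nonempty interior inside $(0,1)^n$. Let $I$ be the first side of this box, $I_0$ the middle half of $I$, and $\alpha=\min I$.

For large $N$, fix grid values $x_2,\dots,x_n$ in the other sides. Put $U=U_1$ and $g(t)=f(t,x_2,\dots,x_n)$. After changing the signs of $y$ and $g$ if necessary, $g'\ge\gamma$ on $I$. The patterns in the other pools are drawn uniformly among those that encode $x_2,\dots,x_n$. Identities below are derived conditionally on these patterns and then averaged.

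Let $Z=(z_v)$ be the state of the first hidden layer. About the later layers we use only that $y$ is a function of $Z$ and of independent randomness.

*Case 1: $M\le\sqrt N$.* Order $U$ uniformly at random, and let $S_k$ consist of its first $k$ elements. Run the network on all the sets $S_k$ with the same synaptic variables. Each $z_v$ is monotone in $k$, so $Z$ changes at most $M$ times.

Put $\ell=\lfloor|I|N/(8M)\rfloor$. For large $N$, the interval $NI$ contains $4M$ consecutive intervals of length $\ell$ with integer endpoints. For one of them, $Z$ is the same at both endpoints with probability at least $3/4$. On this event the two outputs agree, whereas their targets differ by at least $\gamma\ell/N$. Hence $2\epsilon\ge\sqrt{3/4}\,\gamma\ell/N\ge c/M$. This suffices, since $M^{-1}\ge M^{-1/2}N^{-1/4}$.

*Case 2: $M>\sqrt N$.* Draw $t$ uniformly from $I_0$, and include each $u$ in $S$ independently with probability $t$. Given $|S|$, the set $S$ is uniform. Thus, with

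$$\bar y(S)=E[y\mid S],\qquad G(S)=g(|S|/N),\qquad b(S)=\bar y(S)-G(S),$$

we have $E\operatorname{Var}[y\mid S]+Eb^2\le\epsilon^2$.

Put $Q=1+2\kappa M/(\alpha N)$, and define the cutoff

$$\omega_u(S)=\max\Big(0,\ 1-\frac1Q\sum_v\delta_{uv}(S\cup u)^2\Big).$$

It lies in $[0,1]$ and does not depend on whether $u\in S$. We estimate the three terms of the identity

$$E\sum_{u\in S}\omega_u\nabla_uG=E\sum_{u\in S}\omega_u\nabla_u\bar y-E\sum_{u\in S}\omega_u\nabla_ub. \tag{3.1}$$

*The target term.* By lemma 4a, $\sum_{u\in S}\omega_u\ge|S|-\kappa M/Q\ge|S|-\alpha N/2$. With probability tending to 1, both $|S|/N$ and $(|S|-1)/N$ lie in $I$. The sum on the left of equation 3.1 is then at least $\gamma\alpha/2$. It is always at least $-\max|\partial_1f|$. Its expectation is therefore at least $\gamma\alpha/4$ for large $N$.

*The response term.* Fix $S$, so that the $z_v$ are independent. For $u\in S$, the likelihood ratio of $Z$ under $S\setminus u$ relative to $S$ is

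$$L_u=\prod_v\Big(1-\delta_{uv}\frac{z_v-p_v}{\sqrt{\Gamma_v}}\Big).$$

Factors with $\Gamma_v=0$ are read as 1, as justified by lemma 4. We have $E[L_u\mid S]=1$ and

$$\sum_{u\in S}\omega_u\nabla_u\bar y=E\Big[(y-\bar y)\sum_{u\in S}\omega_u(1-L_u)\,\Big|\,S\Big].$$

If $\omega_u\omega_{u'}>0$, then $0\le\sum_v\delta_{uv}\delta_{u'v}\le Q$ by the Cauchy-Schwarz inequality. In that case,

$$E[L_uL_{u'}\mid S]-1=\prod_v(1+\delta_{uv}\delta_{u'v})-1\le e^Q\sum_v\delta_{uv}\delta_{u'v}.$$

It follows that

$$E\Big[\Big(\sum_{u\in S}\omega_u(1-L_u)\Big)^2\,\Big|\,S\Big]\le e^Q\sum_v\Big(\sum_{u\in S}\delta_{uv}\Big)^2 .$$

The Cauchy-Schwarz inequality and lemma 4c now give

$$\Big|E\sum_{u\in S}\omega_u\nabla_u\bar y\Big|\le C\epsilon\,e^{Q/2}(M\sqrt N)^{1/2}. \tag{3.2}$$

*The bias term.* Let $\xi_u$ be the indicator of $u\in S$, and put $X=\sum_{u\in U}(\xi_u-t)\omega_u$. Every function $F$ of $S$ satisfies $E_t[(\xi_u-t)F]=t(1-t)E_t\nabla_uF$. Since $\omega_u$ and $\nabla_ub$ do not depend on $\xi_u$, this yields

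$$E_t\sum_{u\in S}\omega_u\nabla_ub=\frac{E_t[bX]}{1-t}.$$

Applying the same rule twice gives a standard identity for Bernoulli variables (see Privault, 2008):

$$E_tX^2=t(1-t)\sum_uE_t\omega_u^2+t^2(1-t)^2\sum_{u\ne u'}E_t[\nabla_{u'}\omega_u\,\nabla_u\omega_{u'}].$$

Here $|\nabla_u\omega_{u'}|\le1$, and $\nabla_{u'}\omega_u$ depends on neither $\xi_u$ nor $\xi_{u'}$. Therefore

$$E_tX^2\le N+E_t\sum_{u,u'\in S,\,u\ne u'}|\nabla_{u'}\omega_u| .$$

For distinct $u,u'\in S$ we have $|\nabla_{u'}\omega_u|\le\sum_v|\delta_{uv}(S)^2-\delta_{uv}(S\setminus u')^2|$, because $Q\ge1$. By lemma 4b, $E_tX^2\le N+CM\sqrt N$. Since $N<M\sqrt N$ and $1-t$ is bounded away from zero on $I_0$, we obtain

$$\Big|E\sum_{u\in S}\omega_u\nabla_ub\Big|\le C\epsilon\,(M\sqrt N)^{1/2}. \tag{3.3}$$

Equations 3.1 through 3.3 imply $\epsilon\ge ce^{-Q/2}M^{-1/2}N^{-1/4}$. This suffices, since $M^{-1/2}N^{-1/4}\ge M^{-1}$ in the present case. ∎

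The exponential factor cannot be omitted. Assume (S1), and take one excitatory input pool and $f(x)=x$. Connect each input neuron to its own output neuron through $k$ private hidden neurons, with all weights equal to $\theta$. An output neuron then disagrees with its input neuron with probability at most $(1-P\{\zeta\ge1\}^2)^k$, and $P\{\zeta\ge1\}>0$. So the error decays exponentially in $k=M/N$.

**3.3 Consequences for Optimal Precision.** Theorems 1 and 2 combine as follows.

**Corollary 1.** *Assume (S1) and (S2), and let $f:[0,1]^n\to(0,1)$ be a nonconstant function in $C^s$. For large $N$, the least error of layered networks with $M$ neurons in the first hidden layer has exact order*

*(a) $N^{-3/4}$, if $M=N$ and $s\ge(9n+12)/8$;*

*(b) $M^{-1/2}N^{-1/4}+M^{-1}$, uniformly for $1\le M\le N$, if $s>(3n+4)/2$.*

*This holds for both $\operatorname{err}$ and $\operatorname{err}_{\rm av}$, and three layers attain these orders.*

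For part a, apply theorem 1 with smoothness $3\beta/4$.

Maass and Natschläger (2000) also interpret $x_i$ as the probability with which each neuron of $U_i$ fires independently. The input pattern then has a sampling error of its own. To leading order, our network adds nothing to this error.

**Corollary 2.** *Assume (S1), and let $f:[0,1]^n\to(0,1)$ belong to $C^s$ with $s>(3n+4)/2$. Let the neurons of $U_i$ fire independently with probability $x_i$. If $M\le N$ and $M/\sqrt N\to\infty$, then the networks of theorem 1 satisfy*

$$N\,E\big(y-f(x)\big)^2\longrightarrow\sum_{i=1}^nx_i(1-x_i)\big(\partial_if(x)\big)^2 .$$

*Proof.* Let $\hat x$ be the vector of actual firing fractions. Theorem 1 holds for every pattern, so $\|y-f(\hat x)\|_2=o(N^{-1/2})$. By Taylor's theorem, $f(\hat x)-f(x)$ equals $\sum_i\partial_if(x)(\hat x_i-x_i)$ up to a term of norm $O(1/N)$. The $\hat x_i$ are independent, with means $x_i$ and variances $x_i(1-x_i)/N$. ∎

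For interior $x$, this limit is the constant in the Cramér-Rao bound for an unbiased observer who sees every input spike without loss.

## 4 Uniform Firing Activity in Space-Rate Coding

The neurons of a ladder have the same threshold but very different firing probabilities. One aim of Maass and Natschläger (2000) was to make these probabilities equal within a pool. The following results, proved in the appendix, show that this aim is compatible with universal approximation but limits precision.

**Proposition 1.** *Assume (S1) with $\nu>0$. Let $f:[0,1]^n\to[0,1]$ be continuous, and let $\varepsilon>0$. There is a number $K$ such that, for all large $N$, some three-layer network with $K$ hidden pools of $N$ neurons has $\operatorname{err}(f)\le\varepsilon$. Within each hidden pool and within $V$, all neurons have the same incoming weights.*

Thus systematic noise can be removed for weights of both signs. It suffices to let the background pool supply almost all of the variance of the membrane potential.

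**Proposition 2.** *Assume (S2). Fix an input pattern of a three-layer network, and let $P_v$ be the firing probability of $v\in V$. Then*

$$\operatorname{Var}y\ge\frac{1-r}{N^2}\sum_{v\in V}P_v(1-P_v).$$

If all $P_v$ equal some $P$, the mean squared error is therefore at least

$$(P-f(x))^2+(1-r)P(1-P)/N .$$

For $f(x)$ bounded away from 0 and 1, this is at least $c/N$. Hence no three-layer network with uniform output activity can improve on the order $N^{-1/2}$, however many hidden neurons it has.

## 5 Discussion

We have determined how precisely layered networks with unreliable synapses can compute smooth functions in a space-rate code. In section 2 we showed that two synaptic stages and $N$ hidden neurons in total give error $O(N^{-3/4})$, with a common threshold and prescribed types of input neurons. In section 3 we showed that the first synaptic stage already forces an error of this order. In section 4 we showed that the gain over $N^{-1/2}$ requires a different network from that of Maass and Natschläger (2000), and cannot come from a finer analysis of theirs.

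The results have limits. They concern the synchronous model of equation 2.1, and the construction requires finely tuned weights. The rates assume that $f$ stays strictly between 0 and 1; for functions that reach these values we proved only convergence. We do not know whether the smoothness requirements, or the rates for less smooth functions, are best possible. Finally, the lower bound does not cover networks in which later layers receive direct synapses from the input pools.

## Appendix

**A.1 Proof of Lemma 4.** We omit the index $v$. By (S2), we may represent the synaptic variables as $\zeta_u=B_u\zeta_u'$, where all factors are independent and $B_u$ is Bernoulli with mean $r$. Fix $S$, and let $F=P\{z=1\mid(B_u)_{u\in S}\}$. Then $0\le F\le1$ and $EF=p$. Hence $\operatorname{Var}F\le\Gamma$ and $E|F-p|\le2\Gamma$.

Removing $u$ from $S$ has the same effect as conditioning on $B_u=0$. Therefore $(1-r)(1-p(S\setminus u))\le1-p(S)$. Together with monotonicity, this proves the first assertion of the lemma. It also gives

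$$q(1-q)\le\frac{\Gamma(S)}{1-r}\qquad\text{whenever }p(S\setminus u)\le q\le p(S). \tag{A.1}$$

The variables $\chi_u=(B_u-r)/(1-r)$ are independent, with mean 0 and variance $\kappa$. Since $1-\chi_u=(1-B_u)/(1-r)$, we have for distinct $u,u'\in S$

$$\nabla_up=E[F\chi_u],\qquad\nabla_u\nabla_{u'}p=E[F\chi_u\chi_{u'}].$$

Bessel's inequality gives

$$\sum_{u\in S}(\nabla_up)^2\le\kappa\Gamma,\qquad\sum_{u,u'\in S,\,u\ne u'}(\nabla_u\nabla_{u'}p)^2\le2\kappa^2\Gamma. \tag{A.2}$$

This proves part a.

For every unit vector $(c_u)$, we have $E(\sum c_u\chi_u)^4\le C$. By Hölder's inequality,

$$\sum_{u\in S}c_u\nabla_up=E\Big[(F-p)\sum_{u\in S}c_u\chi_u\Big]\le C\big(E|F-p|^{4/3}\big)^{3/4}\le C\Gamma^{3/4}.$$

Hence, for every $S$,

$$\sum_{u\in S}(\nabla_up)^2\le C\Gamma^{3/2}. \tag{A.3}$$

We turn to part b. If $\Gamma=\Gamma(S)=0$, all its terms vanish by equation A.1, so assume $\Gamma>0$. Fix $u'\in S$, and put $\Gamma'=\Gamma(S\setminus u')$. Let $\mathbf d$ and $\mathbf d'$ be the vectors with entries $\nabla_up(S)$ and $\nabla_up(S\setminus u')$, indexed by $u\in S\setminus u'$. With Euclidean norms,

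$$\sum_{u\in S\setminus u'}\big|\delta_u(S)^2-\delta_u(S\setminus u')^2\big|\le\frac{(|\mathbf d|+|\mathbf d'|)\,|\mathbf d-\mathbf d'|}{\Gamma}+\frac{|\mathbf d'|^2}{\Gamma'}\cdot\frac{|\Gamma-\Gamma'|}{\Gamma}.$$

If $\Gamma'=0$, then $\mathbf d'=0$ and the last term is omitted. Equations A.1 through A.3 bound both $|\mathbf d|+|\mathbf d'|$ and $|\mathbf d'|^2/\Gamma'$ by $C\sqrt\Gamma$. Also $|\Gamma-\Gamma'|\le\nabla_{u'}p(S)$. So the right-hand side is at most

$$C\,\frac{|\mathbf d-\mathbf d'|+\nabla_{u'}p(S)}{\sqrt\Gamma}.$$

The entries of $\mathbf d-\mathbf d'$ are $\nabla_u\nabla_{u'}p(S)$. Summing over $u'$, using the Cauchy-Schwarz inequality and equation A.2, proves part b.

For part c, put $\Psi=2\arcsin\sqrt p$. This is a nondecreasing function of $S$ with values in $[0,\pi]$. The derivative of $2\arcsin\sqrt q$ is $(q(1-q))^{-1/2}$, so equation A.1 gives $\delta_u\le(1-r)^{-1/2}\nabla_u\Psi$. By part a, $\sum_{u\in S}\delta_u\le\sqrt{\kappa N}$. Hence

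$$E_t\Big(\sum_{u\in S}\delta_u\Big)^2\le C\sqrt N\sum_{u\in U}E_t\nabla_u\Psi=C\sqrt N\,\frac{d}{dt}E_t\Psi .$$

The equality is the Margulis-Russo formula, obtained by differentiating the product measure. Integration over $t$ proves part c. ∎

**A.2 Proof of Proposition 1.** Consider signals with bounded $c_0$ and $\sum c_u^2=O(1/N)$. Read such a signal at level 0 as in section 2.2, but with $b=\sqrt N$. In equation 2.2, $H-a$ then equals $N^{-1/2}\sum_{u\in U_0}(\zeta_{vu}-1)$ plus a centered term of variance $O(1/N)$. By the central limit theorem, the firing probability is $\Phi(a/\nu)+o(1)$, uniformly in the presynaptic state, where $\Phi$ is the standard normal distribution function. The firing fraction of $N$ such neurons has conditional variance at most $1/N$.

In the coordinates of section 2.3, a hidden pool can therefore compute any fixed function $\Phi(\mathbf e\cdot x+t)$ with $\mathbf e\ge0$, with error $o(1)$. By the one-dimensional universal approximation theorem (Cybenko, 1989) and the identity $\Phi(-t)=1-\Phi(t)$, the closed span of these functions contains every $e^{\mathbf k\cdot x}$ with $\mathbf k\ge0$. By the Stone-Weierstrass theorem, it contains all continuous functions on the cube.

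We may assume $0<f<1$. Approximate $\nu\Phi^{-1}(f)$ uniformly by a finite linear combination of these functions. The same combination of hidden firing fractions is a signal of the kind just considered, once each pool is given the type that matches the sign of its coefficient. Let all neurons of $V$ read this signal. Since $\Phi$ is Lipschitz, the claim follows. ∎

**A.3 Proof of Proposition 2.** We use the standard orthogonal expansion on a product space (see O'Donnell, 2014). For a fixed input pattern, the hidden states $z_u$ are independent Bernoulli variables, with means $\pi_u$, say. Fix $v\in V$, write $\zeta_{vu}=B_u\zeta_u'$ as in section A.1, and put $T_u=z_uB_u$.

The function $F(T)=P\{v\text{ fires}\mid T\}$ has mean $P_v$ and variance at most $P_v(1-P_v)$. Expand it in the orthogonal products $\prod_{u\in A}(T_u-r\pi_u)$. Conditioning on $z$ turns these into the orthogonal products $\prod_{u\in A}r(z_u-\pi_u)$. Since

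$$r^2\pi_u(1-\pi_u)\le r\cdot r\pi_u(1-r\pi_u),$$

the squared norm of each nonconstant product is multiplied by at most $r$. Thus $p_v(z)=E[F\mid z]$ has variance at most $rP_v(1-P_v)$, and

$$E[p_v(1-p_v)]=P_v(1-P_v)-\operatorname{Var}p_v\ge(1-r)P_v(1-P_v).$$

Given $z$, the output neurons are independent. Hence $\operatorname{Var}y\ge E\operatorname{Var}[y\mid z]=N^{-2}\sum_vE[p_v(1-p_v)]$, which proves the claim. ∎
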